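# THE RANGE OF VALIDITY OF THE GLIVENKO–CANTELLI THEOREM FOR WEIGHTED EMPIRICAL U-PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $H_n$ be the empirical distribution function of the values of a kernel of order $m\ge2$ on an i.i.d. sample, and let its mean $H$ be continuous. Integrability of $1/q$ is known to imply $\sup|H_n-H|/q(H)\to0$ a.s. Schneemeier left open whether it is necessary for every kernel, as it is for $m=1$. We show that it is not, and replace it by a condition on the conditional tails of the kernel. This condition is always necessary. It is sufficient for all kernels of order two and for monotone kernels of every order. For general kernels it is sufficient once $q$ is multiplied by $(\log\log 1/q)^{m-2}$, and this exponent is optimal. We also determine all weights for which the theorem holds for some kernel. If $u/q(u)$ increases near 0, the test is $\int_0 du/(q(u)\log(1/u))<\infty$. The corresponding thresholds are found for polynomial rates and for weak convergence.

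*AMS subject classifications.* Primary 60F15; secondary 60F17, 62G30.
*Key words and phrases.* U-process, weight function, Glivenko–Cantelli theorem, integral test.

**1. Introduction.** Let $\xi,\xi_1,\xi_2,\dots$ be i.i.d. with law $P$ on a measurable space $(Z,\mathscr D)$, and let $h\colon Z^m\to\mathbb R$ be a measurable kernel, not necessarily symmetric. As in Silverman (1983) and Serfling (1984), put for $n\ge m$

$$H_n(t):=\frac{(n-m)!}{n!}\sum 1\big(h(\xi_{i_1},\dots,\xi_{i_m})\le t\big),\qquad H(t):=\mathbb E H_n(t),$$

the sum being over distinct indices $i_1,\dots,i_m\le n$. **Throughout, $H$ is assumed continuous.** A *weight function* is a continuous $q$ on $[0,1]$ which is symmetric about $1/2$, nondecreasing on $[0,1/2]$ and zero exactly at 0 and 1. We study

$$D_n:=\sup\big\{|H_n(t)-H(t)|/q(H(t)):0<H(t)<1\big\}.$$

For $m=1$, Lai (1974) and Wellner (1977) showed that $D_n\to0$ a.s. if $\int_0^1 1/q<\infty$, and that $\limsup D_n=\infty$ a.s. otherwise. The first half was extended to all $m$ by Helmers, Janssen and Serfling (1988) and by Aerts, Janssen and Mason (1986), who also gave a partial converse. Schneemeier (1993) proved the second half for $h=\max(x_1,\dots,x_m)$ and pointed out that it might fail for other kernels.

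It does fail, already for the Walsh averages of a double exponential sample. One must therefore ask which weights a given kernel admits. Our main result, Theorem 3.1, answers this through a condition (C) on the measures of the sections of the level sets of $h$. The answer is exact for $m=2$, where (C) reduces to two explicit moment conditions, and for monotone kernels of any order. For the remaining kernels it is exact up to a factor $(\log\log 1/q)^{m-2}$ in the weight, and the exponent cannot be lowered.

Condition (C) also shows how far the classical test can be relaxed. For every $m\ge2$, there is a kernel with $D_n\to0$ a.s. if and only if

$$\text{(L)}\qquad \sum_{j\ge0}\sup\Big\{\frac u{q(u)}:2^{-2^{j+1}}\le u\le 2^{-2^j}\Big\}<\infty .$$

If $u/q(u)$ is nondecreasing near 0, this means

$$\int_0^{1/2}\frac{du}{q(u)\log(1/u)}<\infty .$$

Thus the dependence among the kernel values can save one logarithm and no more, whatever the order.

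These results do not follow from the uniform laws of Arcones and Giné (1993), which assume an integrable envelope, here $\int 1/q<\infty$. That moment conditions need not be necessary in strong laws for U-statistics goes back to Giné and Zinn (1992). Exact criteria for one nonnegative or randomly signed real kernel are due to Zhang (1999) and Latała and Zinn (2000), and our truncation by sections is modelled on the latter paper. However, the averages of a single nonnegative kernel stay bounded only if it is integrable. The gain found here comes from the supremum over the levels.

Section 2 contains the estimate behind all our necessary conditions. Section 3 treats almost sure convergence, and Section 4 treats rates and weak convergence. All proofs are in Section 5.

**2. Basic definitions and a necessary condition.** Replacing $h$ by $H(h)$ a.s. does not change $D_n$. So from now on $h(\xi_1,\dots,\xi_m)$ is uniform on $(0,1)$. Put

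$$W(z):=\max_\pi\, 1/q\big(h(z_{\pi(1)},\dots,z_{\pi(m)})\big),\qquad z\in Z^m,$$

where $\pi$ runs over all permutations. Write $[n]:=\{1,\dots,n\}$ and $\mathbb D:=\{1,2,4,\dots\}$. Constants $C$ depend only on $m$, while constants $K$ may depend on all fixed data.

An *entrance time* is a function

$$\sigma(z)=\max_{\emptyset\ne I\subset[m]}\sigma_{|I|}(z_I)$$

with symmetric measurable $\sigma_r\colon Z^r\to[0,\infty]$. One may think of $\sigma(z)$ as the sample size from which the tuple $z$ does no harm. For $n\in\mathbb D$ and $1\le r\le m$ let

$$\mu_n:=\sum_{r=1}^m n^rP^r(\sigma_r>n/2),$$

$$\Gamma_n^r:=\sup_{x\in Z^r}\,\sup_{s>0}\ s\,P^{m-r}\{y:W(x,y)>s,\ \sigma(x,y)\le n\}.$$

In particular, $\Gamma_n^m$ is the supremum of $W$ on $\{\sigma\le n\}$. We call $\sigma$ *integrable* if $\int\sigma_r^r\,dP^r<\infty$ for all $r$, that is, if $\sum_{n\in\mathbb D}\mu_n<\infty$. Our condition is the following.

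> (C) There is an integrable entrance time such that $\Gamma_n^r\le Kn^r$ for all $n\in\mathbb D$ and $1\le r\le m$.

Replacing $\sigma$ by $2^l(\sigma\vee1)$ with $l$ large, we may always take $K=1$. For $m=1$, (C) says that $\int 1/q<\infty$.

Let $(N_t)$ be a Poisson process of rate 1, independent of the sample, and put $D_n:=0$ for $n<m$.

THEOREM 2.1. *For each $m\ge1$ there are $c,C>0$ with the following property. Let $0\le\nu\le1/2$ and $\lambda>0$, and suppose that*

$$\pi_n:=\mathbb P\Big(\binom{N_n}{m}D_{N_n}>\lambda n^{m-\nu}\Big)\le c\quad\text{for all large }n\in\mathbb D .$$

*Then there is an entrance time with $\Gamma_n^r\le C\lambda n^{r-\nu}$ for all $n$ and $r$, and with*

$$\mu_n\le C\sum_{k\in\mathbb D,\ k\ge n/2}\frac nk\,\pi_k\quad\text{for all large }n\in\mathbb D.$$

SHORT OUTLINE OF THE PROOF. Bessel's inequality shows that few tuples, when added to the sample, make the event in $\pi_n$ likely. These tuples define $\sigma$. A second moment argument shows that the sections at all other tuples are small.

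COROLLARY 2.2. *Let $0\le\nu\le1/2$. If $\limsup n^\nu D_n<\infty$ with positive probability, then there is an integrable entrance time with $\Gamma_n^r\le Kn^{r-\nu}$ for all $n$ and $r$.*

The integral tests will come from the next inequality.

LEMMA 2.3. *If $(\mu_n)$ is bounded and $\Gamma_n^r\le Kn^{r-\nu}$ for all $n$ and $r$, then for $s>K$*

$$sP^m(W>s)\le 2^m\sum_{n\in\mathbb D,\ Kn^{m-\nu}\ge s}\mu_n\min(Kn^{-\nu},s/n).$$

**3. Almost sure convergence of the weighted U-process.** Put $L(s):=\log\log(s\vee e^e)$. For $\beta\ge0$, define $D_n^{(\beta)}$ like $D_n$, with $qL(1/q)^\beta$ in place of $q$.

THEOREM 3.1. *Let $m\ge2$.*

(i) *If* (C) *fails, then $\limsup D_n=\infty$ a.s.*

(ii) *If* (C) *holds, then $D_n^{(m-2)}\to0$ a.s.*

(iii) *If* (C) *holds, $Z=\mathbb R$ and $h$ is nondecreasing in each argument, then $D_n\to0$ a.s.*

(iv) *For each $m\ge3$ there are $P$, $h$ and $q$ satisfying* (C) *such that $\limsup D_n^{(\beta)}=\infty$ a.s. for all $0\le\beta<m-2$.*

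For $m=2$ the entrance time can be written down. With $\sup\emptyset:=0$, let

$$p_s(x):=\mathbb P(W(x,\xi)>s),\qquad F(x):=\sup\{sp_s(x):s>0,\ sp_s(x)^2>1\}.$$

THEOREM 3.2. *Let $m=2$ and write $W=W(\xi_1,\xi_2)$. If*

$$\mathbb EF(\xi)<\infty\quad\text{and}\quad\mathbb E\big[W;\ W>\max(F(\xi_1),F(\xi_2))^2\big]<\infty,$$

*then $D_n\to0$ a.s. Otherwise $\limsup D_n=\infty$ a.s.*

In what follows, "some kernel" and "every kernel" include the choice of $(Z,\mathscr D,P)$.

THEOREM 3.3. *Let $m\ge2$. If $q$ satisfies* (L), *then $D_n\to0$ a.s. for some kernel of order $m$. Otherwise $\limsup D_n=\infty$ a.s. for every kernel of order $m$.*

REMARK 3.4.

1. For $m=2$, and for monotone kernels of any order, the alternative of Lai and Wellner persists: $\limsup D_n$ is 0 or $\infty$, and (C) decides which.
2. For other kernels of order $m\ge3$ we do not obtain an exact criterion. By Theorem 3.1(iv), (C) is not one.
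3. The two-part form of Theorem 3.2 parallels the order-two criteria of Zhang (1999) and Latała and Zinn (2000) for real kernels.

EXAMPLE. Let $\xi$ have density $\frac12e^{-|x|}$ and let $h(x,y)=x+y$, before the reduction to the uniform law. Take $q(u)=u(\log\log 1/u)^b$ near 0, with $b>0$. Then $\int1/q=\infty$ for every $b$. Nevertheless,

$$D_n\to0\text{ a.s.}\iff b>2 .$$

Indeed, $1-H(t)=\frac14(2+t)e^{-t}$ for $t\ge0$. Hence $W=w(|x+y|)$ with $w$ nondecreasing and

$$w(t)\asymp e^t/\ell(t),\qquad \ell(t):=(2+t)\log^b(2+t).$$

The probability $\mathbb P(|x+\xi|\ge t)$ is at most $\min(1,e^{|x|-t})$, and it is at least $1/2$ for $t=|x|$. So $F(x)\le Kw(|x|)$ for all $x$, and $F(x)\asymp w(|x|)$ for large $|x|$. Thus $\mathbb EF(\xi)<\infty$ iff $b>1$.

For the second condition it suffices to consider $|y|\le x$ with $x$ large. The inequality $W>\max(F(x),F(y))^2$ holds if $x-y\le\frac12\log x$ and fails if $x-y\ge3\log x$. For $x-y\le 3\log x$, the product of $W$ and the joint density is of order $1/\ell(x)$. The second condition therefore reads $\int^\infty\log x\,dx/\ell(x)<\infty$, that is, $b>2$.

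**4. Rates and weak convergence.** Let $\chi_u(z)$ be the proportion of the permutations of $z$ at which $h\le u$. For $m=2$, the Hájek projection of $n^{1/2}(H_n(u)-u)$ is the ordinary empirical process

$$G_n(u):=2n^{-1/2}\sum_{i=1}^n\Big[\int\chi_u(\xi_i,y)\,P(dy)-u\Big].$$

THEOREM 4.1. *Let $m\ge1$ and $0<\nu<1/2$.*

(i) *If $\int_0^1q^{-m/(m-\nu)}=\infty$, then $\limsup n^\nu D_n=\infty$ a.s. for every kernel of order $m$. Otherwise $n^\nu D_n\to0$ a.s. for some kernel of order $m$.*

(ii) *We have $n^\nu D_n\to0$ a.s. for every kernel of order $m$ iff $\int_0^1q^{-1/(1-\nu)}<\infty$.*

(iii) *For a given kernel of order two, $n^\nu D_n\to0$ a.s. iff $\int_0^1q^{-2/(2-\nu)}<\infty$ and $n^{\nu-1/2}\sup|G_n/q|\to0$ a.s.*

By weak convergence we mean convergence in law in $\ell^\infty(0,1)$ to a tight limit, which may be degenerate.

THEOREM 4.2. *Let $m\ge2$ and $X_n(u):=n^{1/2}(H_n(u)-u)/q(u)$.*

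(i) *$(X_n)$ converges weakly for some kernel of order $m$ iff $q(u)/u^{1-1/(2m)}\to\infty$ as $u\downarrow0$.*

(ii) *For a given kernel of order two, $(X_n)$ converges weakly iff $q(u)/u^{3/4}\to\infty$ as $u\downarrow0$ and $(G_n/q)$ converges weakly.*

REMARK 4.3.

1. For $m=1$, Theorem 4.1 is known; see Andersen, Giné and Zinn (1988). Under the condition in Theorem 4.1(ii), Theorem 4.3 of Schneemeier (1993) requires $\sum(a_n-a_{n-1})n^{-\nu}<\infty$ to conclude $a_nD_n\to0$. This excludes $a_n=n^\nu$.
2. The exponents $m/(m-\nu)$ and $4/3$ are familiar from sufficient conditions for a single U-statistic; see Giné and Zinn (1992) and Koroljuk and Borovskich (1994). Our sufficiency proofs in this section use standard truncation. The new point is that the conditions on $q$ are necessary for every kernel.

**5. Proofs.** A *list* is a finite sequence of points of $Z$. We write $y\subset x$ for sublists, chosen by position, and $x+y$ for concatenation. For a symmetric function $g$ on $Z^d$, let $S(g,\omega)$ be the sum of $g$ over the $d$-element sublists of $\omega$. Put

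$$g_x:=g(x,\cdot),\qquad U_n(g):=\binom nd^{-1}S\big(g,(\xi_1,\dots,\xi_n)\big),\qquad \Pi_t:=(\xi_1,\dots,\xi_{N_t}).$$

Sets are identified with their indicators. For integrable $g$, $(U_n(g))$ is a reversed martingale with respect to the exchangeable $\sigma$-fields, and it converges a.s. to its mean.

For $g$ of order $m$, inclusion–exclusion gives

$$S(g_x,\omega)=\sum_{y\subset x}(-1)^{|x|-|y|}S(g,y+\omega),\tag{1}$$

$$\sum_{J\subset[m+1]}(-1)^{|J|}S\Big(g,\omega+\sum_{j\in J}\omega_j\Big)=0.\tag{2}$$

Identity (2) holds because every $m$-element sublist misses some $\omega_j$.

Let $f:=((\chi_u-u)/q(u))_{0<u<1}$ and let $\|\cdot\|$ be the supremum norm, so that $D_n=\|U_n(f)\|$. By right continuity these suprema are measurable. Put $\kappa:=\sup_{0<u\le1/2}u/q(u)$. For $z^1,\dots,z^M\in Z^m$ and $s>0$,

$$s\,\mathrm{card}\{i:W(z^i)>s\}\le2\,m!\Big(\Big\|\sum_if(z^i)\Big\|+\kappa M\Big).\tag{3}$$

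This is trivial if $s<1/q(1/2)$. Otherwise choose $a\le1/2$ with $q(a)=1/s$ and use $1(W>s)\le m!(\chi_a+1-\chi_{1-a})$. Only the coordinates $a$ and $1-a$ of $f$ enter. We also note that

$$P^m\big(W>1/(2q(u))\big)\ge2u\quad\text{for }0<u\le1/2.\tag{4}$$

PROOF OF THEOREM 2.1. If $\kappa=\infty$, then $D_j=\infty$ a.s. for all $j\ge m$, because $H_j$ vanishes near 0. This would give $\pi_n\to1$, so $\kappa<\infty$. Put

$$\gamma:=m-\nu,\qquad\eta:=2^{-2m-5},\qquad\delta_r:=\eta\,2^{-(m+1)(m-r)},\qquad c:=\delta_0 .$$

Choose $n_0\in\mathbb D$ such that all $n\ge n_0$ in $\mathbb D$ satisfy $\pi_n\le c$, $\mathbb P(N_n>2n)\le\eta$ and $\kappa(2n)^{m-1}\le\lambda n^\gamma$.

*Part 1. Construction of $\sigma$.* For a list $x$ let

$$\pi_n(x):=\mathbb P(\|S(f,x+\Pi_n)\|>\lambda n^\gamma).$$

For $n\ge n_0$ and $1\le r\le m$, call $x\in Z^r$ *$n$-critical* if $\pi_n(x)>\delta_r$ while $\pi_n(y)\le\delta_{|y|}$ for all proper sublists $y$.

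The Fock space identity for Poisson functionals [Last and Penrose (2011), Theorem 1.1], applied to the indicator of our event, states that

$$\pi_n=\sum_{r\ge0}\frac{n^r}{r!}\int\Big[\sum_{y\subset x}(-1)^{r-|y|}\pi_n(y)\Big]^2P^r(dx).$$

At a critical $x$ the bracket is at least $\delta_r-2^m\delta_{r-1}=\delta_r/2$. Hence $n^rP^r(n\text{-critical})\le C\pi_n$. Define

$$\sigma_r(x):=n_0\vee\sup\{2n:n\in\mathbb D,\ n\ge n_0,\ x\text{ is }n\text{-critical}\}.$$

If $n\ge2n_0$ and $\sigma_r(x)>n/2$, then $x$ is $k$-critical for some $k\ge n/2$. This gives the bound on $\mu_n$.

*Part 2. The sections.* Fix $s>0$ and $n\in\mathbb D$, and let $A:=\{W>s,\sigma\le n\}$. We may assume $A\ne\emptyset$, so that $n\ge n_0$. For $1\le|x|\le m$ and $d:=m-|x|$ put

$$e(x):=\mathbb ES(A_x,\Pi_n)=n^dP^d(A_x)/d!.$$

Let $e^*\in(0,\infty)$ be the supremum of $e$ over all such $x$, and fix $x$ with $e(x)\ge e^*/2$. By the Mecke formula,

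$$\mathbb ES(A_x,\Pi_n)^2=\frac{n^d}{d!}\int_{A_x}\sum_{y'\subset y}e(x+y')\,P^d(dy)\le2^me(x)e^*.$$

The Paley–Zygmund inequality yields

$$\mathbb P\big(S(A_x,\Pi_n)\ge e^*/4\big)\ge2^{-m-3}.$$

On the other hand, $A_x\neq\emptyset$, so $x$ has no $n$-critical sublist. Since $\pi_n\le\delta_0$, it follows that $\pi_n(y)\le\eta$ for all $y\subset x$. By (1), $\|S(f_x,\Pi_n)\|\le2^m\lambda n^\gamma$ outside an event of probability at most $2^m\eta$. Now (3) and the choice of $n_0$ give

$$\mathbb P\big(sS(A_x,\Pi_n)>C\lambda n^\gamma\big)\le(2^m+1)\eta<2^{-m-3}.$$

Therefore $se^*\le4C\lambda n^\gamma$, which is the bound on $\Gamma_n^r$. □

PROOF OF COROLLARY 2.2. By Theorem 2.1 it is enough to find $\lambda$ with $\sum_{n\in\mathbb D}\pi_n<\infty$.

By the Hewitt–Savage law, $\limsup n^\nu D_n$ is a.s. a finite constant. Hence there is $K$ such that, for $1\le l\le m+1$, a.s. only finitely many of the events

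$$\{\|S(f,\Pi_{(l+1)n})\|>Kn^\gamma\},\qquad n\in\mathbb D,$$

occur. Let $\psi_n(\omega):=\mathbb P(\|S(f,\omega+\Pi_n)\|>Kn^\gamma)$. The event with index $n$ is determined by the process up to time $2ln$. Its conditional probability at time $ln$ is $\psi_n(\Pi_{ln})$. Lévy's conditional Borel–Cantelli lemma gives

$$\sum_{n\in\mathbb D}\psi_n(\Pi_{ln})<\infty\quad\text{a.s.}$$

Take independent copies $\Pi^1,\dots,\Pi^{m+1}$ of the whole process. Independently of these, take mutually independent lists $\Pi_n'$, $n\in\mathbb D$, distributed as $\Pi_n$. A superposition of $l$ of the copies has the law of $(\Pi_{lt})_{t\ge 0}$. Apply the Borel–Cantelli lemma conditionally on the copies. It shows that a.s., for all large $n$ and all nonempty $J\subset[m+1]$,

$$\Big\|S\Big(f,\Pi_n'+\sum_{j\in J}\Pi_n^j\Big)\Big\|\le Kn^\gamma.$$

By (2), $\|S(f,\Pi_n')\|\le2^{m+1}Kn^\gamma$ for all large $n$. The $\Pi'_n$ are independent, so $\sum\pi_n<\infty$ for $\lambda=2^{m+1}K$. □

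PROOF OF LEMMA 2.3. Since $(\mu_n)$ is bounded, $\sigma<\infty$ a.e. The set $\{W>s,\sigma\le n\}$ is empty unless $Kn^{m-\nu}\ge s$, which excludes $n=1$. On $\{n/2<\sigma\le n\}$ we have $\sigma_{|I|}(z_I)>n/2$ for some $I$. Conditioning on $z_I$ gives

$$sP^m(W>s,\ n/2<\sigma\le n)\le\sum_{r=1}^m\binom mrP^r(\sigma_r>n/2)\min(Kn^{r-\nu},s).$$

Now sum over $n$. □

The sufficiency statements in Theorem 3.1 rest on the following lemma.

LEMMA 5.1. *Let $\sigma$ be an integrable entrance time. Let $V\ge0$ be symmetric and measurable on $Z^m$ and bounded on each set $\{\sigma\le n\}$. Let $w_k>0$ for $k\ge0$. For $x\in Z^r$ put*

$$M_{n,k}(x):=\mathrm{card}\{J\subset[n]:|J|=m-r,\ V(x,\xi_J)>2^k,\ \sigma(x,\xi_J)\le n\}.$$

*If $\mathbb E\sup_kw_kM_{n,k}(x)\le Kn^m$ for all $n\in\mathbb D$, $1\le r\le m$ and $x\in Z^r$, then*

$$\lim_{k\to\infty}\ \sup_{j\ge m}\ w_kU_j(V>2^k)=0\quad\text{a.s.}\tag{5}$$

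*Moreover, if* (5) *holds for $V=W$ and $w_k=2^kL(2^k)^{-\beta}$, then $D_n^{(\beta)}\to0$ a.s.*

PROOF. For $n\ge m$ in $\mathbb D$ put

$$Y_{n,j}:=\sup_kw_kU_j(V>2^k,\ n/2<\sigma\le n).$$

Every tuple counted in $Y_{n,n}$ contains some $\xi_I$ with $I\subset[n]$ and $\sigma_{|I|}(\xi_I)>n/2$. Summing over $I$ and conditioning on $\xi_I$, we obtain

$$\mathbb P(Y_{n,n}>0)\le\mu_n,\qquad\mathbb EY_{n,n}\le K\mu_n .$$

By the first bound, a.s. for all large $n$ we have $Y_{n,j}=0$ for all $j\le n$.

For $N\ge m$ in $\mathbb D$ put $T_{N,j}:=\sum_{n\in\mathbb D,\,n>N}Y_{n,j\vee n}$. This is a reversed submartingale in $j\ge m$, and $\mathbb ET_{N,m}\le K\sum_{n>N}\mu_n$. By the maximal inequality and monotonicity in $N$, $\sup_jT_{N,j}\to0$ a.s.

Take $N$ large, and then $k$ so large that $V\le2^k$ on $\{\sigma\le N\}$. Then $w_kU_j(V>2^k)\le T_{N,j}$ for all $j$. This proves (5).

For the last assertion, let $u\le1/2$ and $2^k<1/q(u)\le2^{k+1}$. Then

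$$H_j(u)\le U_j(W>2^k),\qquad u\le P^m(W>2^k)=\lim_jU_j(W>2^k).$$

Also $1/(qL(1/q)^\beta)\le2w_k$ at $u$. The case $u>1/2$ is symmetric. So (5) controls the range where $1/q$ is large. On the remaining range we use $\sup_u|H_n(u)-u|\to0$ a.s., which follows from pointwise convergence and monotonicity. □

PROOF OF THEOREM 3.1. Assertion (i) is Corollary 2.2 with $\nu=0$.

(ii) We apply Lemma 5.1 with $V=W$ and $\beta=m-2$, taking $K=1$ in (C). Fix $x\in Z^r$ and put $d:=m-r\le m-1$.

If $2^k>n^m$, then $M_{n,k}=0$. If $2^k\le n$ or $d=0$, then $w_kM_{n,k}\le n^m$. So let $d\ge1$ and $n<2^k=2^{-i}n^m$ with $i\ge0$.

We count moments as in Janson, Oleszkiewicz and Ruciński (2004). Expand $M_{n,k}^p$ as a sum over $(J_1,\dots,J_p)$. Sum out $J_p$, conditionally on the at most $pd$ observations indexed by $J_1\cup\dots\cup J_{p-1}$. By (C), the sets $J_p$ meeting this union in a prescribed set of $a<d$ indices contribute at most

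$$n^{d-a}\cdot n^{r+a}2^{-k}=2^i .$$

Each $J_p$ contained in the union contributes at most 1. Iterating, we obtain

$$(\mathbb EM_{n,k}^p)^{1/p}\le C(p^{d-1}2^i+p^d).$$

Choose $p=p_i:=\lceil\log(i+3)\rceil$. Then $p_i\le C2^i$. Since $i<mk$, also $p_i\le CL(2^k)$. As $d-1\le m-2$, the $L^{p_i}$-norm of $w_kM_{n,k}$ is at most $B:=Cn^m$. Splitting each variable at the level $e^2B$ gives

$$\mathbb E\sup_kw_kM_{n,k}\le e^2B\Big(1+\sum_{i\ge0}e^{-2p_i}\Big)\le Cn^m .$$

(iii) By the quantile transformation we may take $P$ uniform on $Z=(0,1)$. Define $W^-$ and $W^+$ like $W$, with $h\wedge\frac12$ and $h\vee\frac12$ in place of $h$. Then $W=W^-\vee W^+$. It suffices to prove (5) with $w_k=2^k$ for $V=W^-$, since the reflection $z\mapsto1-z$ then handles $W^+$. Note that $V\le W$ and that $V$ is nonincreasing in each argument.

Let $\theta_1,\dots,\theta_m$ be independent and uniform on $[1/2,1]$, and write $\theta x:=(\theta_ix_i)_i$. With $\sigma$ from (C), put

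$$\sigma_r'(x):=2^{m+1}\mathbb E\sigma_r(\theta x).$$

The density of $\theta_1\xi$ is at most 2, so $\sigma'$ is an integrable entrance time by Jensen's inequality. If $\sigma'(z)\le n$, then $\mathbb E\sigma(\theta z)\le n/2$. Markov's inequality and monotonicity give

$$1(V(z)>s,\ \sigma'(z)\le n)\le2\,\mathbb P(\theta z\in A),\qquad A:=\{V>s,\ \sigma\le n\}.\tag{6}$$

In particular, $V\le n^m$ on $\{\sigma'\le n\}$.

Given the sample, let $\rho$ be the sum of the uniform laws on $[\xi_j/2,\xi_j]$, $j\le n$. Write $\rho=\rho_0+\rho_1$, where $\rho_0$ collects the terms with $\xi_j\le1/n$. Put

$$R:=\sup_{u\ge1/n}\frac{\mathrm{card}\{j\le n:\xi_j\le u\}}{nu}.$$

Then $\rho_0$ has mass at most $R$, and $\rho_1$ has density at most $4Rn$.

Form $M_{n,k}(x)$ with $\sigma'$. By (6) with $s=2^k$, it is at most $2\mathbb E_\theta\,\rho^{\otimes d}(A_{\theta x})$. Expand the product measure and apply (C) with the coordinates governed by $\rho_0$ held fixed. This gives, for all $k$,

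$$2^kM_{n,k}(x)\le2\sum_{a=0}^d\binom daR^a(4Rn)^{d-a}n^{r+a}=2(5R)^dn^m.$$

Finally, let $B_i:=\mathrm{card}\{j\le n:\xi_j\le2^i/n\}$ for $1\le 2^i\le n$. Then $R\le2+2\sum_i|2^{-i}B_i-1|$, and the $i$th term of the sum has $L^m$-norm at most $C2^{-i/2}$. So $\mathbb ER^m\le C$, and Lemma 5.1 applies.

(iv) Each observation has three independent components: a uniform variable $t$ on $(0,1)$, a variable $v$ with $v-1$ standard exponential, and a symmetric sign. For $j\ge1$ put

$$k_j:=\lceil\exp(2^{j^2})\rceil,\qquad n_j:=4^{k_j},\qquad B_j:=(0,2^{-j}/n_j).$$

For $1\le i\le k_j$ put

$$I_{ji}:=\Big(\frac{i-1}{n_j},\frac i{n_j}\Big),\qquad Q_{ji}:=B_j\times I_{ji}^{m-2}\times(0,2^{-i}),\qquad s_{ji}:=2^in_j^{m-1}.$$

The $s_{ji}$ are distinct powers of 2. Let

$$w(z):=v_1+\sup_{j,i}s_{ji}1_{Q_{ji}}(t_1,\dots,t_m),$$

and let $h$ be $w$ times the sign of $z_1$. The law of $w$ has a positive density on $(1,\infty)$. So the relation $P^m(w>1/q(u))=2u$, with $q(1/2)=1$, defines a weight function, and $1/q(H(h))=w$.

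To verify (C), take $\sigma_1:=v+\sum_jn_j1_{B_j}(t)$, which is integrable, and $\sigma_r:=0$ for $r>1$. The box $Q_{ji}$ has volume $2^{-j}/s_{ji}$. Its first side has length $2^{-j}/n_j$, and the others have length at least $1/n_j$. Fixing any $r$ coordinates therefore leaves a section of measure at most $n_j^r/s_{ji}$.

If $\sigma(z)\le n$ and $W(z)>s>2n$, then a permutation of $(t_1,\dots,t_m)$ lies in a box with $n_j\le n$ and $s_{ji}>s/2$. Summing a geometric series gives $\Gamma_n^r\le4\,m!\,n^r$, the levels $s\le 2n$ being trivial. So (C) holds, and $\kappa<\infty$ by Lemma 2.3 and (4).

Now let $N:=2^{j+2}n_j$ and $l:=\lfloor\log k_j/(2\log\log k_j)\rfloor$. Among the first $N$ observations take disjoint groups of sizes $2^jn_j$, $n_j$ and $n_j$.

- The first group meets $B_j$ with probability at least $1-1/e$.
- A given $I_{ji}$ contains at least $l$ points of the second group with probability at least $l^{-l}/e\ge k_j^{-1/2}/e$. For multinomial counts, the probability that all are below $l$ is at most the product of the marginal probabilities [Mallows (1968)]. So with probability tending to 1, some $I_{ji}$ contains $l$ points.
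- By Chebyshev's inequality, with probability tending to 1 every interval $(0,2^{-i})$, $i\le k_j$, contains at least $2^{-i-1}n_j$ points of the third group.

For large $j$ all three events occur with probability at least $1/2$. Then, for some $i$,

$$s_{ji}U_N(W>s_{ji})\ge\binom l{m-2}2^{-(j+2)m-1}=(\log k_j)^{m-2-o(1)}.$$

By the proof of (3), the left side is at most $2\,m!\,(L(s_{ji})^\beta D_N^{(\beta)}+\kappa)$. Also $L(s_{ji})\le C\log k_j$. For $\beta<m-2$ we conclude that $\limsup D_n^{(\beta)}=\infty$ with probability at least $1/2$. By the Hewitt–Savage law this probability is 1. □

PROOF OF THEOREM 3.2. By Theorem 3.1 we have to show that the two moment conditions are equivalent to (C). By right continuity, the supremum defining $F$ may be taken over rational $s$, so $F$ is measurable. By definition,

$$sp_s(x)\le\max(F(x),s^{1/2})\quad\text{for all }s>0.\tag{7}$$

If the moment conditions hold, take

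$$\sigma_1:=F,\qquad\sigma_2(x,y):=W^{1/2}\,1\big(W>\max(F(x),F(y))^2\big).$$

Then $W\le n^2$ on $\{\sigma\le n\}$, and (7) gives $\Gamma_n^1\le n$.

Conversely, assume (C) with $K=1$. Suppose that $sp_s(x)^2>1$ and that $v:=sp_s(x)$ exceeds a large constant. Choose $n\in\mathbb D$ with $v/4<n\le v/2$. Then

$$\mathbb P(\sigma(x,\xi)>n)\ge p_s(x)-\frac ns\ge\frac{p_s(x)}2>\frac1{2v}>\frac1{8n}.$$

Since $nP(\sigma_1>n)\to0$, either $\sigma_1(x)>n$ or $\mathbb P(\sigma_2(x,\xi)>n)>1/(16n)$. Hence

$$F(x)\le K+4\sigma_1(x)+64\,\mathbb E\sigma_2(x,\xi)^2,$$

and $F$ is integrable.

Next, $W^{1/2}\le2(\sigma\vee1)$. Put $\tau:=2(\sigma_1\vee1)$. If $a:=F(x)^2<b:=\tau(x)^2$, then (7) gives

$$\mathbb E[W(x,\xi);\ a<W(x,\xi)\le b]\le ap_a(x)+\int_a^bp_s(x)\,ds\le F(x)+2\tau(x).$$

So the second expectation in the theorem is at most $4\int\sigma_2^2\,dP^2+2\int(F+2\tau)\,dP<\infty$. □

PROOF OF THEOREM 3.3. Suppose that $\limsup D_n<\infty$ with positive probability. Then (C) holds with $K=1$, and $\kappa<\infty$ by Lemma 2.3 and (4).

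Let $e_j$ be the $j$th term of (L). Take $u$ in the corresponding interval and put $s:=1/(2q(u))$. Either $u/q(u)\le2u^{1/2}$, or $2^{2^{j-1}}<s\le\kappa2^{2^{j+1}}$. Thus Lemma 2.3 and (4) give

$$e_j\le2^{1-2^{j-1}}+2^m\sum_{n\in\mathbb D,\ m\log_2n\ge2^{j-1}}\mu_n\min\big(1,\kappa2^{2^{j+1}}/n\big).$$

Fix $n$ and add the minima over the $j$ for which $n$ occurs. The $j$ with $2^{j+1}\le\log_2n$ contribute at most $2\kappa$. The others satisfy $\log_2n<2^{j+1}\le4m\log_2n$, so there are at most $3+\log_2m$ of them. Since $\sum\mu_n<\infty$, (L) follows.

Conversely, assume (L), so that $\kappa<\infty$. It suffices to treat $m=2$, because dummy arguments do not change $H_n$. Put

$$v_0:=\tfrac12,\qquad v_{j+1}:=v_j^{3/2},\qquad I_j:=[v_{j+1},v_j),\qquad d_j:=\sup_{u\in I_j}u/q(u).$$

Each interval in (L) meets at most three of the $I_j$, so $\sum d_j<\infty$. The $I_j$ and the intervals $I_j':=[1-v_j,1-v_{j+1})$ partition $(0,1)$.

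Let $P$ be uniform on $Z=(0,1)^2$. For $x=(x',x'')$, let $[a,b)$ be the interval of the partition containing $x'$, and put

$$h(x,y):=a+(b-a)\big((x''+y'')\bmod1\big).$$

Then $h(\xi,x)$ is uniform on $(0,1)$, while $h(x,\xi)$ is uniform on $[a,b)$. For $x'\in I_j\cup I_j'$ it follows that

$$1/q(h(x,y))\le\kappa/v_{j+1},\qquad sp_s(x)\le2\kappa+d_j/|I_j|.$$

For such $x$ put $\sigma_1(x):=d_j/|I_j|+(\kappa/v_{j+1})^{1/2}$, and let $\sigma_2:=0$. Then

$$\int\sigma_1\,dP\le2\sum_j\big(d_j+\kappa^{1/2}v_j^{1/4}\big)<\infty,\qquad\Gamma_n^2\le n^2,\qquad\Gamma_n^1\le n+2\kappa .$$

So (C) holds, and Theorem 3.1(ii) applies. □

For Section 4 we need a bound on the highest Hoeffding component. For a kernel of order $m\ge1$ let

$$R_n(u):=\binom nm^{-1}\sum_{I\subset[n],\,|I|=m}\Big[\bigotimes_{i\in I}(\delta_{\xi_i}-P)\Big](\chi_u).$$

LEMMA 5.2. *Let $0<\nu<m/2$, $p:=m/(m-\nu)$ and $\Delta_n:=n^\nu\|R_n/q\|$.*

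(a) *If $\int_0^1q^{-p}<\infty$, then $\sum_{n\in\mathbb D,\,n\ge m}\mathbb E(\Delta_n-\varepsilon)^+<\infty$ for all $\varepsilon>0$, and $\Delta_n\to0$ a.s.*

(b) *If $uq(u)^{-p}\to0$ as $u\downarrow0$, then $\mathbb E\Delta_n\to0$.*

PROOF. By symmetry we consider only $u\le1/2$. We claim that

$$\mathbb E\sup_{u\le a}|R_n(u)|\le2^ma,\qquad\mathbb E\sup_{u\le a}|R_n(u)|^2\le Cn^{-m}a.\tag{8}$$

The first bound follows by expanding the product into $2^m$ monotone terms.

For the second, Jensen's inequality lets us replace $P$ in the $i$th factor by $\delta_{\xi_i'}$, where $(\xi'_i)$ is an independent sample. Exchanging $\xi_i$ and $\xi_i'$ at random inserts the Walsh function $\varepsilon_I=\prod_{i\in I}\varepsilon_i$. After expansion we are left with boundedly many sums $\sum_I\varepsilon_I1(h_I\le u)$, where the $h_I$ are uniform and independent of the signs.

Given the $h_I$, these are, for $u\le a$, partial sums of a sequence of $M$ distinct Walsh functions of degree $m$, and $\mathbb EM=\binom nma$. By Bonami (1970), a sum of $l$ of them has fourth moment at most $9^ml^2$. By Theorem 12.2 of Billingsley (1968), the largest absolute partial sum then exceeds $t$ with probability at most $CM^2t^{-4}$. Its second moment is therefore at most $CM$, which proves (8).

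For $k\in\mathbb Z$ let $a_k$ be the length of $\{u\le1/2:1/q(u)>2^k\}$. Put

$$b_k:=2^{kp}a_k,\qquad y_k:=n^m2^{-kp},\qquad Y_k:=n^\nu2^{k+1}\sup_{u\le a_k}|R_n(u)|.$$

By (8), $\mathbb EY_k\le Cb_ky_k^{1-1/p}$ and $\mathbb EY_k^2\le Cb_ky_k^{1-2/p}$. The part of $\Delta_n$ with $u\le1/2$ is at most $A_n+A_n'$, where

$$A_n^2:=\sum_{y_k\ge1}Y_k^2,\qquad A_n':=\sum_{y_k<1}Y_k .$$

Since $1<p<2$, the powers of $y_k$ decay geometrically in both ranges.

In case (b), $(b_k)$ is bounded and tends to 0 as $k\to\infty$. So $\mathbb EA_n^2+\mathbb EA_n'\to0$.

In case (a), $\sum b_k<\infty$, so $\mathbb EA_n^2+\mathbb EA_n'$ is summable over $n\in\mathbb D$. Now use $(A_n+A_n'-\varepsilon)^+\le A_n^2/\varepsilon+A_n'$. Almost sure convergence follows from the reversed submartingale inequality

$$\mathbb P\Big(\sup_{j\ge n}n^\nu\|R_j/q\|>2\varepsilon\Big)\le\varepsilon^{-1}\mathbb E(\Delta_n-\varepsilon)^+.\qquad\square$$

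PROOF OF THEOREM 4.1. (i) Put $p:=m/(m-\nu)$. Suppose that $\limsup n^\nu D_n<\infty$ with positive probability. Corollary 2.2 and Lemma 2.3 give, for large $s$,

$$s^pP^m(W>s)\le K\sum_{n\in\mathbb D,\ Kn^{m-\nu}\ge s}\mu_n\,(s/n^{m-\nu})^{p-1}.$$

Summing over $s\in\mathbb D$ shows that $\int W^p\,dP^m<\infty$. Hence $\int q^{-p}<\infty$.

For the converse take $P$ uniform on $(0,1)$ and $h=z_1+\dots+z_m\bmod1$. Then $H_n(u)-u=R_n(u)$, and Lemma 5.2(a) applies.

(ii) Necessity follows from (i) for order one, by taking $h(z)=z_1$. For sufficiency, let $\overline D_n$ be the weighted distance for the empirical distribution function of $n$ independent uniform variables. By the representation of Hoeffding (1963), $D_{mn}$ is bounded by an average of copies of $\overline D_n$. Jensen's inequality and Lemma 5.2(a) for order one give

$$\sum_{n\in\mathbb D}\mathbb E(n^\nu D_{mn}-\varepsilon)^+<\infty .$$

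The reversed submartingale inequality completes the proof as before.

(iii) Combine (i), Lemma 5.2(a) and the Hoeffding decomposition

$$H_n(u)-u=n^{-1/2}G_n(u)+R_n(u).\qquad\square\tag{9}$$

PROOF OF THEOREM 4.2. Let $\nu=1/2$ and $p=2m/(2m-1)$. Suppose that $X_n$ converges weakly. The limit is Gaussian by the central limit theorem for bounded U-statistics, so its norm has all moments by Fernique's theorem. Since $N_n/n\to1$, we obtain $\limsup_n\pi_n\le K\lambda^{-3}$, with $K$ independent of $\lambda$.

For large $\lambda$, Theorem 2.1 provides an entrance time with $\Gamma_n^r\le C\lambda n^{r-1/2}$ and $\limsup\mu_n\le K\lambda^{-3}$. Lemma 2.3 then yields

$$\limsup_{s\to\infty}s^pP^m(W>s)\le K\lambda^{p-3}.$$

Let $\lambda\to\infty$ and use (4). This gives $uq(u)^{-p}\to0$, which is the condition in (i).

Conversely, under this condition Lemma 5.2(b) shows that $X_n$ converges weakly to 0 for $h=z_1+\dots+z_m\bmod1$. Assertion (ii) follows from (i), Lemma 5.2(b) and (9). □
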